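# Stability without Initialization: The Measurement Threshold for Recursive Reconstruction of Sparse Signal Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability results for modified-CS and LS-CS assume an accurate initial support estimate, obtained from extra measurements at the first time instant. We ask whether a recursive algorithm can instead collect this information over time. Consider a signal of length $m$ with $S_0$ nonzero entries, $S_a$ of which are replaced at each time. It is observed at signal-to-noise ratio $s$ through a new $n\times m$ Gaussian matrix at each time. The algorithm may feed back any $B$ bits per frame. Under scaling assumptions that include $S_0/S_a\le (m/B)^{1/4}$, we show that the sharp threshold for $n$ is
$$
n_*=2S_0\min\left\{\frac{\log (m/S_0)}{\log(1+s)},\ \ \frac{1+s}{s}\left(\sqrt{\log\frac mB}-\sqrt{\log\frac{S_0}{S_a}}\right)^{2}\right\}.
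$$
Above $n_*$, the mean support error can be kept at $o(S_0)$ forever after a transient. Below $n_*$, no algorithm does appreciably better than the empty estimate during the first $m^{cS_0}$ frames. This holds even when modified-CS, once initialized, tracks the same signal with $n=o(n_*)$.

## I. Introduction

Modified-CS [2] and LS-CS [3] recover a sequence of sparse signals frame by frame, passing only a support estimate to the next frame. Vaswani [1] proved that these algorithms, and modified-CS with add-LS-del, are "stable": their numbers of misses and extras obey time-invariant bounds. Each of the three theorems of [1] has an *initial time* condition. It requires enough measurements in the first frame to find nearly the whole support.

Is this condition needed? The support changes slowly, so many consecutive frames carry information about the same indices. One may hope that a feedback loop finds a few correct indices, uses them to find more, and eventually locks on. On the other hand, the loop remembers little of each frame, and what it has learned goes out of date.

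In this work we find the number of measurements at which the first effect overtakes the second. The result covers every algorithm with a given amount of feedback, whatever its running time. At high signal-to-noise ratio (SNR), it says that *a recursive algorithm can start without initialization only if a single frame already determines nearly all of the support.*

### A. Related Work

Zhan and Vaswani [4] extended [1] to time-varying matrices and more general signals. They retain the initial time condition, as does the review [5]. Given a good support estimate, $O(S_0+S_a\log m)$ Gaussian measurements suffice for one frame [6].

The first term of $n_*$ is the single-frame threshold. Reeves, Xu and Zadik [7] proved an all-or-nothing transition there for binary signals, sparsity polynomially below $\sqrt m$, and large SNR. Our Lemma 2 uses a conditional second moment argument, as they do. Our single-frame decoder is of the type studied in [8].

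Memory and communication lower bounds for sparse problems appear in [9], [10], [11]. They concern a fixed parameter and give polynomial tradeoffs. For a changing support we obtain a barrier that lasts exponentially long, and we locate it with the exact constant and the exact dependence on the change rate. Exponential memory–sample bounds were first proved for parity learning [12]. Detection of a moving support by adaptive sensing is studied in [13]. Algorithm 1 below combines rare threshold crossings, as used in distributed estimation [14], with sequential retesting [15].

Our main tool, Lemma 4, draws on three existing ideas. These are the approximation of a message by nonnegative combinations of functions of few coordinates [16], the high-moment method for upper tails [17], and the truncation of likelihood ratios familiar from sparse detection [18].

### B. Paper Organization

Sec. II defines the problem and summarizes the results. Sec. III gives the signal model. The lower bound is in Sec. IV and the matching upper bound is in Sec. V. Sec. VI compares the threshold with initialized modified-CS and with the case of a fixed matrix. Sec. VII concludes. The longer proofs are in the Appendix.

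## II. Notation, Problem Definition and Overview of Results

### A. Notation and Problem Definition

Logarithms are natural and $\|\cdot\|$ is the $\ell_2$ norm. The *restriction* $z|V$ equals $z$ on the index set $V$ and is zero elsewhere.

At each time $t\ge1$ we observe the *frame* $(A_t,y_t)$, where
$$
y_t=A_tx_t+w_t .
$$
The entries of the $n\times m$ matrix $A_t$ are $\mathcal N(0,1/n)$ and those of $w_t$ are $\mathcal N(0,\sigma^2/n)$. All are independent of each other, over time, and of the signal. The signal $x_t$ has support $N_t$ and constant power $\mathcal E=\|x_t\|^2$. We write $s=\mathcal E/\sigma^2$ and $\rho=s/(1+s)$.

**Definition 1 ($B$-bit recursive algorithm).** At time $t$ the algorithm sees the current frame and its earlier messages $\omega_1,\dots,\omega_{t-1}$. It outputs a support estimate $\hat N_t$ and a message $\omega_t\in\{0,1\}^B$. It may be randomized and may use any amount of computation.

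**Definition 2 (support error).** The support error is the number of misses plus the number of extras, $e_t=|N_t\setminus\hat N_t|+|\hat N_t\setminus N_t|$.

The three algorithms of [1] fit Definition 1 for any thresholds, provided that the set fed back has at most $B/\log_2(m+1)$ indices. So do algorithms that feed back quantized values or vote over all their past estimates.

**Assumption 1.** Fix $\kappa\in(0,1)$ and let $m\to\infty$. With $d$ as in Sec. III, assume the following.

1. *(feedback size)* $S_0\log^2m\le B\le m^{1-\kappa}$.
2. *(slow support change)* $dS_a/S_0\to0$.
3. *(support change is not too slow)* $S_a\ge\log^2m$ and $S_0/S_a\le(m/B)^{1/4}$.
4. *(SNR)* $0<s\le m^{1/\kappa}$.

Put
$$
b=\log\frac mB,\qquad \nu=\log\frac{S_0}{S_a},\qquad D=(\sqrt b-\sqrt\nu)^2 .
$$
Then $\kappa\log m\le b\le\log m$, $\ \nu\to\infty$, $\ \nu\le b/4$, and $b/4\le D\le b-\nu$. The threshold is $n_*=\min(n_1,n_2)$, where
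$$
n_1=\frac{2S_0\log(m/S_0)}{\log(1+s)},\qquad n_2=\frac{2S_0D}{\rho}.
$$

### B. Overview of Results

Theorem 1 shows that every $B$-bit recursive algorithm fails for an exponentially long time if $n\le(1-\eta)n_*$. Theorem 2 shows that some such algorithm is stable if $n\ge(1+\eta)n_*$.

The two terms correspond to two ways of starting. Above $n_1$, one frame can be decoded by itself. To understand $n_2$, correlate each column of $A_t$ with $y_t$. After normalization, a support index has a Gaussian score with mean about $\sqrt{n\rho/S_0}$ and variance about one. Only about $B$ of the $m$ scores can be remembered, so an index must reach $\sqrt{2b}$ to be noticed. It stays in the support for about $S_0/S_a$ frames, so its luckiest frame adds $\sqrt{2\nu}$. Solving $\sqrt{n\rho/S_0}+\sqrt{2\nu}=\sqrt{2b}$ gives $n_2$. Theorem 1 says that no other use of the $B$ bits does better.

**Remark 1.** Under Gaussian noise, an error bound cannot be expected to hold at all times on a sample path [1, Remark 1]. Our positive result therefore bounds the mean support error, which is the quantity plotted in [1]. The negative result holds on sample paths.

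## III. Signal Model

We use the first generative model of [1], with a random initial support.

**Signal Model 1.** Let $r>0$, let $d\ge1$ be an integer, and let $M=dr$.

1. *(addition and increase)* At each $t>1$, $S_a$ new elements appear at distinct uniformly random locations outside $N_{t-1}$. They have random signs and magnitude $r$. Their magnitude grows by $r$ per frame until it equals $M$.
2. *(decrease and removal)* At each $t>1$, $S_a$ elements are chosen uniformly among those that had magnitude $M$ at $t-1$. From then on, their magnitude drops by $r$ per frame until they vanish.
3. *(initial time)* At $t=1$, there are $S_0$ elements with random signs at distinct uniformly random locations. At each magnitude $r,\dots,(d-1)r$, there are $S_a$ increasing and $S_a$ decreasing elements. The rest have magnitude $M$.

Thus $|N_t|=S_0$ and $(S_0-2dS_a)M^2\le\mathcal E\le S_0M^2$.

We distinguish an element from its location. The *schedule* specifies the value of each element at each time, but not its location. Given the schedule, the locations can be drawn in order of appearance. Each is then uniform on a set of at least $m/2$ indices, given the earlier ones.

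Let $\tau=2d+\lceil(S_0/S_a)\log m\rceil$.

**Lemma 1 (turnover).** Given the past, any $j$ elements present at time $t$ are all present at $t+\tau$ with probability at most $m^{-j}$. Hence more than $\beta S_0$ elements are present at both times with probability at most $2^{S_0}m^{-\beta S_0}$.

*Proof:* Such elements have magnitude $M$ from $t+d$ to $t+\tau-d$. They therefore escape $\tau-2d$ selections. They escape each one with conditional probability at most $(1-j/S_0)^{S_a}$. ∎

## IV. Instability below the Threshold

Fix $\eta\in(0,1)$. In this section Assumption 1 holds, $n\le(1-\eta)n_*$, and $m$ is large. Define
$$
\delta=\frac{\kappa\eta^2}{512},\qquad \varepsilon=\frac\delta{20},\qquad p=m^{-\delta}\frac{S_a}{S_0},\qquad \Lambda=\frac{pm}B,
$$
$$
\gamma=\frac{S_a}{\log m},\qquad \ell=\frac{2BS_0}\gamma,\qquad \Gamma=\gamma+\log\left(2\sqrt{1+s}\right).
$$
Assumption 1 gives $\tau\Gamma=O(S_0)$.

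For $\|z\|^2\le\mathcal E$, let $v_z=\sigma^2+\mathcal E-\|z\|^2$. Let $\mathbb P_z$ be the law of a frame with $y=Az+\mathcal N(0,v_zI/n)$, and let $p_z$ be the corresponding density of $y$ given $A$. For a full signal, this is the true law. For a restriction of it, the omitted elements are treated as noise.

**Proposition 1 (simple facts).** Let $z$ be a restriction of a possible signal, and let $z_0$ be a restriction of $z$ with $j$ fewer elements. Put $I=\frac n2\log(v_{z_0}/v_z)$.

1. Averaging $p_z$ over the columns of $A$ outside $V$ gives $p_{z|V}$.
2. For $|\theta|\le1$, $\ \mathbb E_z(p_z/p_{z_0})^\theta\le e^{(\theta+\theta^2)I}$.
3. If $z$ has at most $3\varepsilon S_0$ elements, then $M^2/v_z\le\rho/((1-4\varepsilon)S_0)$ and $I\le(1-\eta/2)jD$.
4. If $z_0$ has at most $3\varepsilon S_0$ elements, then $I\le(1-\eta/2)j\log(m/S_0)$.

Facts 1 and 2 hold for every $n$.

*Proof:* See Appendix A.

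The next three lemmas concern one frame, with the values of the elements fixed. A *base* $z_0$ consists of at most $\varepsilon S_0$ elements at fixed locations. A *placement* $z$ puts the remaining elements at distinct locations outside $\operatorname{supp}z_0$, so that the signal is $z_0+z$. A *list rule* is a possibly randomized map from the frame to a set $Y$ of indices.

**Lemma 2 (one frame gives no short list).** There is $c_0=c_0(\eta,\kappa)>0$ with the following property. Fix a base and a list rule with $|Y|\le2\ell$, and let the placement $z$ be uniformly random. Then
$$
\mathbb P\big(|Y\cap\operatorname{supp}z|\ge\varepsilon S_0/2\big)\le m^{-c_0S_0}.
$$

*Proof:* See Appendix B.

Next we separate the scores from the rest of the frame. Given a base, let $\tilde y=y-Az_0$ and $\chi=\|\tilde y\|\sqrt{n/v_{z_0}}$. Take an orthonormal basis that depends only on $\tilde y$ and has first vector $\tilde y/\|\tilde y\|$. Write the columns of $\sqrt nA$ outside $\operatorname{supp}z_0$ in this basis. Call the first row $g$ and the other $n-1$ rows $G$. For a placement $z$, or a restriction of one, define
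$$
\mu_i=\frac{\chi z_i}{\sqrt{v_{z_0}}},\qquad L_{z,i}=e^{\mu_ig_i-\mu_i^2/2},\qquad \alpha_z=\frac{\|z\|^2}{v_{z_0}},
$$
$$
Q_z=(1-\alpha_z)^{-(n-1)/2}\exp\left(-\frac{\|Gz\|^2}{2(1-\alpha_z)v_{z_0}}\right).
$$

**Definition 3 (typical frame, overshoot).** The frame is *typical* for $z$ if

- (T1) $\chi\le\sqrt n+\varepsilon\sqrt{2S_0\log m}$, and
- (T2) $Q_{z|V}\le m^{7\varepsilon|V|}$ for all $V\subseteq\operatorname{supp}z$ with $|V|\le\varepsilon S_0$.

Its *overshoot* is $U=\sum_{i\in\operatorname{supp}z}\log\max(1,L_{z,i}/\Lambda)$.

**Lemma 3 (typical frames).** There is $\lambda\in[\eta/16,1]$ such that the following hold for every base and placement.

1. $p_{z_0+z}/p_{z_0}\le\sqrt{1+s}\;Q_z\prod_{i\in\operatorname{supp}z}L_{z,i}$.
2. Under $\mathbb P_{z_0+z}$, the frame fails to be typical with probability at most $2^{S_0+1}m^{-\varepsilon^2S_0}$.
3. On (T1), $\ \mathbb E_{z_0}[L_{z,i}^{1+\lambda}\mid\chi]\le p\Lambda^\lambda$.
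4. $\mathbb E_{z_0+z}[\mathbf 1_{\rm typical}\,e^{\lambda U}]\le\sqrt{1+s}\,(1+p)^{S_0}$.

*Proof:* See Appendix C.

The following lemma is the main step. It bounds the probability of any message, for all placements at once, by a mixture of products of nearly constant functions.

**Lemma 4 (what $B$ bits can say).** Fix a base and a map $\phi$ from frames to $\{0,1\}^B$. There are a list rule with $|Y|\le\ell$, a probability vector $\pi$, and random functions $h_\omega\ge0$ on the indices with
$$
\frac1m\sum_ih_\omega(i)\le m^{-\delta/2}\frac{S_a}{S_0},\tag{1}
$$
such that, for every placement $z$ and every $\omega$,
$$
\mathbb E_{z_0+z}\Big[e^{-U}\,\mathbf 1\{\phi=\omega,\ \text{typical},\ |Y\cap\operatorname{supp}z|\le\varepsilon S_0\}\Big]\le e^\Gamma\pi(\omega)\,\mathbb E\prod_{i\in\operatorname{supp}z}\big(1+h_\omega(i)\big).\tag{2}
$$

*Proof:* See Appendix D.

### A. Instability result

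**Theorem 1 (no stability without initialization).** Assume Signal Model 1 and Assumption 1, and fix $\eta\in(0,1)$. There is $c=c(\eta,\kappa)>0$ such that the following holds for large $m$. If

1. *(algorithm)* $\hat N_t$ is produced by a $B$-bit recursive algorithm, and
2. *(number of measurements)* $n\le(1-\eta)n_*$,

then, with probability at least $1-m^{-cS_0}$,
$$
e_t\ge(1-\eta)S_0\quad\text{at all times }t\le m^{cS_0}.
$$

*Proof:* The proof is in Appendix E. It has three parts.

- We expand the product in (2) as a sum over sets of elements, and use its terms to mark some elements as *exposed*. Exposed elements join the base. By (1), each element carries a weight much smaller than $1/\tau$ of being exposed in a frame.
- We show that few elements are exposed in any window of length $O(\tau)$. The factors $e^\Gamma$ do not accumulate beyond one window, because by Lemma 1 little that was known before the window stays relevant.
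- We use Lemma 2 to show that $\hat N_t$ contains few unexposed elements. ∎

### B. Discussion

The empty estimate has $e_t=S_0$, so below the threshold almost nothing is learned. The time scale is optimal up to the constant $c$, since a random guess equals $N_t$ with probability at least $m^{-S_0}$.

If $\log(1+s)\ge4/\kappa$, then $n_*=n_1$. In this case, feeding back as many as $m^{1-\kappa}$ bits gives the same threshold as feeding back nothing. The condition on $r$ in [1, Theorem 1] makes the SNR at least of order $S_0$, so it falls in this case.

## V. Stability above the Threshold

The following algorithm attains $n_2$. Like add-LS-del, it has an addition threshold and a deletion threshold. Here the addition threshold is the larger one.

**Algorithm 1 (add and retest).** Set
$$
\alpha_{\rm add}=(1+\eta/12)\sqrt{2b},\quad \alpha_{\rm del}=\frac{\sqrt b}4,\quad K=\Big\lceil\frac{200}{\kappa\eta}\Big\rceil,\quad S_{\max}=\Big\lfloor\frac B{K\log_2(m+1)}\Big\rfloor .
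$$
Let $T_t=\emptyset$ for $t\le0$. For $t\ge1$, do the following.

1. *Scores.* Compute $g=\sqrt n\,A_t'y_t/\|y_t\|$.
2. *Add and retest.* Set $T_t=\{i:|g_i|>\alpha_{\rm add}\}\cup\{i\in T_{t-1}\cup\dots\cup T_{t-K}:|g_i|>\alpha_{\rm del}\}$.
3. *Overflow.* If $|T_t|>S_{\max}$, set $T_t=\emptyset$.
4. Output $\hat N_t=T_t\cap\dots\cap T_{t-K+1}$. Feed back $T_t,\dots,T_{t-K+1}$.

It takes $O(nm)$ operations per frame and stores at most $B$ bits between frames.

### A. Stability result

**Theorem 2 (stability without initialization).** Assume Signal Model 1 and Assumption 1, and fix $\eta\in(0,1)$.

1. *(single-frame start)* If $n\ge(1+\eta)n_1$, an estimator that uses only the current frame has $\sup_{t\ge1}\mathbb Ee_t=o(S_0)$.
2. *(gradual start)* If $n\ge(1+\eta)n_2$, Algorithm 1 has $\sup_{t\ge S_0/S_a}\mathbb Ee_t=o(S_0)$.

*Proof:* See Appendix F. ∎

### B. Discussion

Theorem 1 lets the algorithm read all its past messages, while Algorithm 1 reads only the last one. So $n_*$ is the threshold both for $B$ bits per frame and for $B$ bits in total.

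Slow support change helps only through $n_2$. As $S_0/S_a$ grows from $m^{o(1)}$ to $(m/B)^{1/4}$, $n_2$ falls by a factor of four.

## VI. The Roles of the Initial Estimate and of the Matrix

### A. Modified-CS with an initial estimate

Modified-CS sets $T=\hat N_{t-1}$ and minimizes $\|\beta_{T^c}\|_1$ subject to $\|y_t-A_t\beta\|\le2\sigma$. Let $\hat N_t$ be the set of entries of the minimizer whose magnitude exceeds $r/2$. The next result is a routine consequence of known Gaussian bounds.

**Proposition 2.** Suppose that $n\ge25(S_0+8S_a\log m)$, $\ r\ge16\sigma/\sqrt{S_a}$, and $e_1\le S_a$. Then modified-CS has $e_t\le S_a$ for all $t\le H$ with probability at least $1-2He^{-n/32}$.

*Proof:* We use [19, Cor. 3.5 and Prop. 4.2]. Let $f$ be convex and independent of $A_t$. With probability at least $1-e^{-a^2/2}$, if $\|w_t\|\le2\sigma$, every minimizer of $f$ under the above constraint is within $4\sigma\sqrt n/(\sqrt{n-1}-W-a)_+$ of $x_t$. Here $W^2\le\mathbb E\operatorname{dist}^2(g,\theta\,\partial f(x_t))$ for a standard Gaussian $g$ and any $\theta\ge0$.

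If $e_{t-1}\le S_a$, then $|T|\le S_0+S_a$ and $|N_t\setminus T|\le2S_a$. Taking $\theta^2=2\log m$ gives
$$
W^2\le|T|+2S_a(1+2\log m)+1\le n/25 .
$$
Take $a=\sqrt n/4$ and note that $\mathbb P(\|w_t\|>2\sigma)\le e^{-n/2}$. The reconstruction error is then at most $8\sigma$, except with probability $2e^{-n/32}$. Each miss or extra contributes at least $r^2/4$ to the squared error, so $e_t\le256\sigma^2/r^2\le S_a$. ∎

For example, take $S_0\approx\sqrt m$, $\ S_a\approx S_0/\log m$, $\ d$ fixed, and $r=16\sigma/\sqrt{S_a}$. Initialized modified-CS tracks for exponentially long with $n=O(S_0)$. Without initialization, every recursive algorithm with $B\le m^{0.99}$ needs
$$
n\ge(1-o(1))\,\frac{S_0\log m}{\log\log m}.
$$
Thus the initial time condition is worth an unbounded factor in the number of measurements per frame.

### B. A fixed matrix

Theorem 1 uses a new matrix in each frame, as allowed in [4], [5], whereas [1] keeps one matrix. The distinction matters. With one matrix, consecutive frames can be subtracted, as in [21], and this permits a start with few measurements and little memory.

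**Proposition 3.** Assume Signal Model 1 with $S_0=o(m)$. Let $A_t=A$ have $n\le m$ rows and restricted isometry constant $\delta_{4dS_a}<(\sqrt2-1)/2$, and let $\|w_t\|\le r/53$. Then an algorithm that stores $O((n+S_0)\log m)$ bits has $\sup_{t>2\tau}\mathbb Ee_t=o(S_0)$.

*Proof:* Store $y_{t-1}$ to accuracy $r/53$. The vector $x_t-x_{t-1}$ has $2dS_a$ nonzero entries, each $\pm r$, and we observe its image under $A$ with error at most $3r/53$. Under the stated condition, $\ell_1$ minimization has error at most $8.79$ times the noise bound ([20]; [1, Corollary 2]). This is less than $r/2$. Rounding and summing therefore give $x_t-x_1$ exactly.

Let $t_1=1+\tau$ and $t_2=1+2\tau$. Estimate $x_1$ by $x_1-x_{t_1}$ at the indices where $x_{t_1}-x_1$ and $x_{t_2}-x_1$ agree, and by zero elsewhere. This is wrong only at indices that lie in two of $N_1,N_{t_1},N_{t_2}$. By Lemma 1 and the randomness of new locations, the expected number of such indices is $O(S_0^2/m)$. For $t\ge t_2$, add this estimate to $x_t-x_1$ and output the support. ∎

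A Gaussian matrix with $O(dS_a\log m)$ rows meets the condition with high probability. So redrawing the matrix can make it much harder for a recursive algorithm to start.

### C. Limitations

Theorem 1 assumes that past matrices are available only through the messages. The threshold is asymptotic and does not cover $S_0$ proportional to $m$. The single-frame decoder uses exhaustive search. Finally, we have not determined the threshold for $S_0/S_a>(m/B)^{1/4}$. In that range, the best exponent $\lambda$ in Lemma 3 exceeds one, while the proof of Lemma 4 needs $\lambda\le1$.

## VII. Conclusions

We found the number of measurements per frame at which recursive sparse reconstruction becomes possible without an initial support estimate. It is the smaller of the numbers needed by two simple strategies: decoding one frame, and waiting for each support element to have an unusually large score. Below it, the extra initial measurements of modified-CS and LS-CS cannot be replaced even by exponentially many ordinary frames.

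Two questions remain open. The first is whether the same formula holds for $(m/B)^{1/4}<S_0/S_a<m/B$. The second is the threshold for a fixed matrix when all nonzero values change at every time, so that subt§racting frames is of no use.

## Appendix

Throughout, $k=S_0$.

### A. Proof of Proposition 1

Fact 1 holds because an omitted column $i$ adds Gaussian noise of variance $z_i^2/n$ to each entry of $y$.

For fact 2, note that under $\mathbb P_z$,
$$
\log(p_z/p_{z_0})=I+\tfrac12\sum_{i=1}^n(X_i^2-X_i'^2).
$$
The pairs $(X_i,X_i')$ are independent and jointly Gaussian, with unit variances and squared correlation $u=v_z/v_{z_0}$. Each term $(X_i^2-X_i'^2)/2$ is $\sqrt{1-u}$ times a product of two independent standard Gaussians. The expectation in fact 2 is therefore $e^{\theta I}(1-\theta^2(1-u))^{-n/2}$. Now use $1-\theta^2(1-u)\ge u^{\theta^2}$.

For large $m$ we have $\mathcal E\ge(1-\varepsilon)kM^2$. So any restriction $z'$ with at most $3\varepsilon k$ elements satisfies
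$$
\mathcal E-\|z'\|^2\ge(1-4\varepsilon)kM^2,\qquad v_{z'}=\mathcal E/\rho-\|z'\|^2\ge(1-4\varepsilon)kM^2/\rho .
$$
Fact 3 follows from $I\le njM^2/(2v_z)$ and $n\le(1-\eta)n_2$.

For fact 4, regard $I$ as a function of $\|z\|^2-\|z_0\|^2\in[0,\mathcal E-\|z_0\|^2]$. It is convex, vanishes at zero, and is at most $\frac n2\log(1+s)$ at the right endpoint. Hence
$$
I\le\frac{j}{(1-4\varepsilon)k}\cdot\frac n2\log(1+s).
$$
Now use $n\le(1-\eta)n_1$. ∎

### B. Proof of Lemma 2

Fix $j=\lceil\varepsilon k/2\rceil$ elements outside the base, and let $\mathcal A$ be the event that all their locations lie in $Y$. By a union bound over at most $2^k$ choices, it suffices to show that $\mathbb P(\mathcal A)\le m^{-\Omega(k)}$. Let $z_1$ be the base together with these elements, and put $\theta=\eta/4$.

*Step 1.* Suppose first that the frame is drawn from $\mathbb P_{z_1}$. Let $a=(1-\eta/8)j(b-\nu)$. By facts 2 and 3 and $D\le b-\nu$,
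$$
\mathbb P_{z_1}(p_{z_1}>e^ap_{z_0})\le e^{-\eta^2j(b-\nu)/32}.
$$
Under $\mathbb P_{z_0}$, the list is independent of the $j$ locations. It contains them all with probability at most $(4\ell/m)^j=e^{-j(b-\nu)}(8\log m)^j$. Averaging over the locations and using $b-\nu\ge\frac34\kappa\log m$ gives
$$
\mathbb E\,\mathbb P_{z_1}(\mathcal A)\le e^{-\eta^2j(b-\nu)/32}+e^a(4\ell/m)^j\le m^{-4c_1k}\tag{3}
$$
for a constant $c_1>0$.

*Step 2.* Given $z_1$, the true density of $y$ given $A$ is $\bar p$, the average of $p_{x'}$ over all completions $x'$ of $z_1$ to a signal. Fix the true completion $x$. For $V\subseteq\operatorname{supp}(x-z_1)$, let
$$
\mathcal G_V=\big\{p_{z_1+(x|V)}\le m^{c_1k}(m/k)^{|V|}\,p_{z_1}\big\}.
$$
By facts 1, 2 and 4, $\ \mathbb P_x(\mathcal G_V^c)\le m^{-\theta c_1k}$. Let $\mathcal G=\bigcap_V\mathcal G_V$.

For any completion $x'$, take $V=\operatorname{supp}(x-z_1)\cap\operatorname{supp}x'$. The variable $\mathbf 1_{\mathcal G_V}p_{x'}/p_{z_1}$ depends only on $y$ and on the columns in $\operatorname{supp}x'$. By fact 1,
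$$
\mathbb E_x\Big[\mathbf 1_{\mathcal G}\frac{p_{x'}}{p_{z_1}}\Big]\le\mathbb E_{z_1+(x|V)}\Big[\mathbf 1_{\mathcal G_V}\frac{p_{x'}}{p_{z_1}}\Big]\le m^{c_1k}(m/k)^{|V|}.
$$
A uniformly random $x'$ covers a given $V$ with probability at most $(2k/m)^{|V|}$. Summing over $V$ gives $\mathbb E_x[\mathbf 1_{\mathcal G}\,\bar p/p_{z_1}]\le3^km^{c_1k}$.

Finally, split according to whether $\bar p\le m^{2c_1k}p_{z_1}$. Markov's inequality and (3) give
$$
\mathbb P(\mathcal A)\le2^km^{-\theta c_1k}+3^km^{-c_1k}+m^{-2c_1k}.\qquad∎
$$

### C. Proof of Lemma 3

The base columns and $\tilde y$ have the same joint law under $\mathbb P_{z_0}$ and $\mathbb P_{z_0+z}$, and $\chi^2$ is chi-squared with $n$ degrees of freedom. Condition on them. Under $\mathbb P_{z_0}$, all entries of $g$ and $G$ are independent standard Gaussians. Under $\mathbb P_{z_0+z}$, Gaussian conditioning shows that the $n$ rows are independent, with
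$$
g\sim\mathcal N(\mu,\Sigma),\qquad\text{each row of }G\sim\mathcal N(0,\Sigma),\qquad\Sigma=I-zz'/v_{z_0}.\tag{4}
$$

*Claim 1.* The likelihood ratio of $G$ is $Q_z$. Also $\Sigma\preceq I$ and $\det\Sigma=\sigma^2/v_{z_0}\ge1/(1+s)$. So the density of $g$ is at most $\sqrt{1+s}$ times that of $\mathcal N(\mu,I)$.

*Claim 2.* By Gaussian concentration, (T1) fails with probability at most $m^{-\varepsilon^2k}$.

For (T2), fix $V$ and write $\alpha=\alpha_{z|V}$. Fact 3 gives $\alpha\le2\rho|V|/k\le2\varepsilon$. By (4),
$$
\log Q_{z|V}=-\tfrac{n-1}2\log(1-\alpha)-\tfrac\alpha2X\le\tfrac{n\alpha^2}2+\tfrac\alpha2(n-1-X),
$$
where $X$ is chi-squared with $n-1$ degrees of freedom. Apply the standard bound $\mathbb P(X<n-1-2\sqrt{nu})\le e^{-u}$ with $u=\varepsilon^2k\log m$. Since $n\rho\le2k\log m$, we get $\log Q_{z|V}\le(4+2\sqrt2)\varepsilon|V|\log m$, except with probability $m^{-\varepsilon^2k}$. Take a union bound over $V$.

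*Claim 3.* On (T1), fact 3 and $\log m\le4D/\kappa$ give
$$
\frac{\mu_i^2}2\le\frac{\big(\sqrt{1-\eta}+2\varepsilon/\sqrt\kappa\big)^2}{1-4\varepsilon}\,D\le(1-\eta/2)D.
$$
The function $F(\lambda)=b/(1+\lambda)-\nu/\lambda$ equals $D$ at $\lambda_*=\sqrt\nu/(\sqrt b-\sqrt\nu)$, and $\lambda_*\le1$ because $\nu\le b/4$. Take $\lambda=\max(\lambda_*,\eta/16)$. Then $F(\lambda)\ge D-\eta b/16\ge(1-\eta/4)D$, and hence
$$
\mu_i^2/2\le F(\lambda)-(\eta\kappa/16)\log m .
$$
Since $\log\Lambda=b-\nu-\delta\log m$,
$$
\log\frac{\mathbb E_{z_0}[L_{z,i}^{1+\lambda}\mid\chi]}{\Lambda^\lambda}=\lambda(1+\lambda)\frac{\mu_i^2}2-\lambda\log\Lambda\le-\nu-\lambda\Big(\frac{\eta\kappa}{16}-\delta\Big)\log m\le\log p .
$$

*Claim 4.* Use claims 1 and 3, the conditional independence above, and $L\max(1,L/\Lambda)^\lambda\le L+L^{1+\lambda}/\Lambda^\lambda$. ∎

### D. Proof of Lemma 4

Let $\pi(\omega)=(\mathbb P_{z_0}(\phi=\omega)+2^{-B})/2$. For a placement $z$, define
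$$
f_z=\mathbf 1\{\text{typical for }z\}\;Q_z\prod_{i\in\operatorname{supp}z}\min(L_{z,i},\Lambda).
$$
Then $f_z\le(1+s)^{n/2}\Lambda^k\le m^{2k}$. Say that $z$ *avoids* $Y$ if $|Y\cap\operatorname{supp}z|\le\varepsilon k$. By claim 1 of Lemma 3, the left side of (2) is at most
$$
\sqrt{1+s}\;\mathbb E_{z_0}\big[f_z\,\mathbf 1\{\phi=\omega,\ z\text{ avoids }Y\}\big].\tag{5}
$$

Let $\mathcal H$ be the finite set of functions
$$
h=m^{7\varepsilon}\Lambda\,(ep\,\mathbf 1_{Y_1}+\mathbf 1_{Y_2}),\qquad|Y_1|\le\ell,\quad|Y_2|\le2B.
$$
Each satisfies $\frac1m\sum_ih(i)\le m^{7\varepsilon}p\,(2e\,m^{-\delta}\log m+2)$, which implies (1). Write $W_h(z)=\prod_{i\in\operatorname{supp}z}(1+h(i))$.

*Step 1: paths.* A *path* is a sequence of placements $z_1,\dots,z_l$, each of which avoids the union of the earlier supports. Let $Y_1$ be the set of indices that the path covers exactly once, and $Y_2$ the set it covers at least twice.

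The path is *open* if $\gamma l+|Y_2|<2B$. It is *complete* if it is not open but all its proper prefixes are. An open path covers at most $\ell$ indices, and its sets $Y_1,Y_2$ define a function in $\mathcal H$. For a complete path, let $h_j$ be the function defined by its first $j-1$ terms. We claim that
$$
\mathbb E_{z_0}\prod_{j=1}^lf_{z_j}\le e^{-|Y_2|}\prod_{j=1}^lW_{h_j}(z_j).\tag{6}
$$

Condition on the base columns and on $\tilde y$. We may assume (T1), since otherwise all $f_z$ vanish. The factors that involve $G$ are independent of those that involve $g$, so we bound them separately.

Let $V_j$ be the part of $\operatorname{supp}z_j$ covered by earlier terms. Of the conditions (T2) for $z_j$, keep only the one for $V_j$. Averaging $Q_{z_l}$ over the columns of $G$ that no earlier term covers gives $Q_{z_l|V_l}$. Under the retained condition, this is at most $m^{7\varepsilon|V_l|}$. Repeating for $j=l-1,\dots,1$ bounds the expectation over $G$ by $\prod_jm^{7\varepsilon|V_j|}$.

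The expectation over $g$ factors over the indices. An index covered once contributes at most $1$. Since $\lambda\le1$, we have $\min(L,\Lambda)^2\le\Lambda^{1-\lambda}L^{1+\lambda}$. By claim 3 of Lemma 3 and Cauchy–Schwarz, an index covered $c\ge2$ times therefore contributes at most $p\Lambda^{c-1}$.

In total, the second visit to an index costs $m^{7\varepsilon}\Lambda p=h_j(i)/e$, and each later visit costs $m^{7\varepsilon}\Lambda=h_j(i)$. There are $|Y_2|$ second visits. This proves (6).

*Step 2: averages over placements.* Fix any probability vector $q$ on placements, and let
$$
W_*=\max_{h\in\mathcal H}\sum_zq(z)W_h(z)\ge1,\qquad\Xi=\sum_{\text{complete paths}}\ \prod_j\frac{q(z_j)f_{z_j}}{e^\gamma W_*}.
$$
The open and complete paths form a finite tree. At each open path, the weights $q(z)W_h(z)/W_*$ of its extensions sum to at most one. Every complete path has $\gamma l+|Y_2|\ge2B$. So (6) gives $\mathbb E_{z_0}\Xi\le e^{-2B}$.

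Let $\mathcal B$ be the event that
$$
\sum_{z\text{ avoids }Y}q(z)f_z>e^\gamma W_*\quad\text{for every }Y\text{ with }|Y|\le\ell .
$$
On $\mathcal B$, the factors of $\Xi$ for the extensions of any open path sum to more than one. Backward induction on the tree gives $\Xi\ge1$. Hence $\mathbb P_{z_0}(\mathcal B)\le e^{-2B}$.

Outside $\mathcal B$, let $Y$ be a set that violates the displayed inequality. On $\mathcal B$, let $Y=\emptyset$. Since $B\ge k\log^2m$, this list rule satisfies
$$
\sum_zq(z)\,\mathbb E_{z_0}\big[f_z\mathbf 1\{\phi=\omega,\ z\text{ avoids }Y\}\big]\le e^\gamma W_*\mathbb P_{z_0}(\phi=\omega)+m^{2k}e^{-2B}<2e^\gamma\pi(\omega)W_*.\tag{7}
$$

*Step 3: all placements at once.* Fix $\omega$. Let $Y$ range over randomized list rules and $h$ over random members of $\mathcal H$. The vectors
$$
\Big(\mathbb E_{z_0}\big[f_z\mathbf 1\{\phi=\omega,\ z\text{ avoids }Y\}\big]-2e^\gamma\pi(\omega)\,\mathbb EW_h(z)\Big)_z
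$$
form a convex set in a finite-dimensional space. Suppose this set missed the nonpositive orthant. A separating hyperplane would then give a probability vector $q$ with a nonnegative inner product with every member. This contradicts (7).

So some pair $(Y_\omega,h_\omega)$ makes every coordinate nonpositive. Use the rule $Y_\omega$ on the frames with $\phi=\omega$. By (5), this proves (2). ∎

### E. Proof of Theorem 1

Let
$$
\zeta=\min(\varepsilon,c_0)/10,\qquad J=\lceil32/\delta\rceil,\qquad\beta=\zeta/J,\qquad H=m^{ck}.
$$
Condition on the randomness of the algorithm and on the schedule. By Lemma 1, except with probability $H2^km^{-\beta k}$, at most $\beta k$ elements are present at both $t-\tau$ and $t$, for every $t\le H$. Assume this.

Put $\hat N_t^*=\hat N_t$ if $|\hat N_t|\le2k$, and $\hat N_t^*=\emptyset$ otherwise.

*Exposed elements.* We define an auxiliary process that does not affect the algorithm. The base at time $t$ consists of the present elements that were exposed before $t$. Apply Lemma 4 to this base and to the message map at time $t$, given the earlier messages. Draw the list $Y_t$ from the actual frame.

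Call frame $t$ *regular* if it is typical and $Y_t\cup\hat N_t^*$ contains the locations of at most $\varepsilon k$ present elements outside the base.

Write $\xi_j$ for the location of element $j$. Given $\omega_t=\omega$, expose a set $C_t$ of present elements outside the base, choosing $C$ with probability proportional to $\mathbb E\prod_{j\in C}h_\omega(\xi_j)$. These weights sum to the expectation on the right side of (2). Therefore
$$
\mathbb E\big[e^{-U_t}\mathbf 1\{\text{regular},\ \omega_t=\omega,\ C_t=C\}\ \big|\ \text{signal, past}\big]\le e^\Gamma\pi(\omega)\,\mathbb E\prod_{j\in C}h_\omega(\xi_j).\tag{8}
$$
*The right side involves no locations other than those of elements exposed up to time $t$.*

Let $X(t',t)$ be the number of exposures at times in $(t',t]$. Stop at the first time $t_*$ at which the frame is irregular or $X(t_*-J\tau,t_*)>\zeta k$. For $t\le\min(t_*,H)$, the base has at most $(\zeta+\beta)k\le\varepsilon k$ elements. So the process is well defined.

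For $t<t_*$ with $t\le H$, we have $|\hat N_t^*\cap N_t|\le2\varepsilon k$. If $|\hat N_t|\le2k$, there are at least $(1-\eta)k$ misses. Otherwise there are more than $k$ extras. It thus suffices to show that $\mathbb P(t_*=t)\le m^{-\Omega(k)}$, uniformly in $t\le H$.

*Atypical frames and overshoot.* By claim 2 of Lemma 3, frame $t$ is atypical with probability $m^{-\Omega(k)}$. Set $U_i=0$ for atypical frames and outside $1\le i\le t_*$. Claim 4 gives $\mathbb E[e^{\lambda U_i}\mid\text{signal, past}]\le e^{\Gamma+pk}$. Also $\tau(\Gamma+pk)=O(k)$. By Markov's inequality, except with probability $m^{-\Omega(k)}$,
$$
\sum_{t-2J\tau<i\le t}U_i\le\frac{\delta\zeta}{16}\,k\log m.\tag{9}
$$

*A bound for one window.* Let $0\le t-t'\le2J\tau$, and condition on everything up to time $t'$. Call the elements present at $t'$ *old* and the later ones *new*. If $t'=0$, all elements are new. Let $X^o(t',t)$ count the exposures of old elements in $(t',t]$. Define
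$$
Z(t',t)=\mathbf 1\{t\le t_*,\ \text{all frames in }(t',t]\text{ regular}\}\;\exp\Big(-\sum_{t'<i\le t}U_i\Big)\;m^{\delta X(t',t)/4-X^o(t',t)}.
$$

To bound its mean, apply (8) to each frame. Then sum over the messages, the exposed sets, and the locations of the exposed new elements. Any $j$ new elements take prescribed locations with probability at most $(2/m)^j$, and no element is exposed twice.

Carry out these sums from the last frame to the first. Let $u=2m^{-\delta/4}S_a/S_0$. By (1), an exposed new element contributes at most $m^{\delta/4}\frac2m\sum_ih_\omega(i)\le u$. An exposed old element contributes at most $m^{\delta/4-1}\max_ih_\omega(i)\le u$. So each frame contributes at most $e^\Gamma(1+u)^k$, whatever happened earlier. Since $u\tau\to0$,
$$
\mathbb EZ(t',t)\le\big(e^\Gamma(1+u)^k\big)^{2J\tau}=e^{O(k)}.\tag{10}
$$

*Stopping because of many exposures.* Suppose that $t_*=t$, frame $t$ is regular, and (9) holds. If $t\le2J\tau$, take $t'=0$.

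Otherwise, the interval $(t-2J\tau,t-J\tau]$ has at most $\zeta k$ exposures. So one of its $J$ consecutive blocks $(t',t'+\tau]$ has at most $\beta k$. At most $\beta k$ old elements remain after that block.

In either case, $X^o(t',t)\le2\beta k\le\delta\zeta k/16$ and $X(t',t)>\zeta k$. Hence $Z(t',t)\ge m^{\delta\zeta k/8}$. By (10) and a union bound over $t'$, this has probability at most $Je^{O(k)}m^{-\delta\zeta k/8}$.

*Stopping because of the list.* Let $\mathcal L$ be the event that $t_*=t$ and frame $t$ is typical but not regular. Take $t'=\max(0,t-\tau)$.

Add to the base at time $t$ the old elements that are still present. The enlarged base has at most $(\zeta+2\beta)k\le\varepsilon k$ elements. On $\mathcal L$, the set $Y_t\cup\hat N_t^*$ contains the locations of at least $\varepsilon k/2$ of the remaining elements. This set has size at most $2\ell$, and the rule that produces it does not depend on those locations.

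Repeat the proof of (10) for $Z(t',t-1)\mathbf 1_{\mathcal L}$. This time, first sum over the locations of the remaining elements, with weight $2/m$ each. By Lemma 2, that sum is at most $2^km^{-c_0k}$. So
$$
\mathbb E\big[Z(t',t-1)\mathbf 1_{\mathcal L}\big]\le e^{O(k)}m^{-c_0k}.
$$
On $\mathcal L$ we have $X^o(t',t-1)\le\zeta k$. If (9) also holds, then $Z(t',t-1)\ge m^{-2\zeta k}\ge m^{-c_0k/5}$. Thus $\mathcal L$ and (9) hold together with probability $m^{-\Omega(k)}$.

These cases cover all ways of stopping. All the exponents depend only on $\eta$ and $\kappa$. Choosing $c$ small enough and summing over $t\le H$ completes the proof. ∎

### F. Proof of Theorem 2

*Single-frame start.* Fix any $\varepsilon'>0$. Call a possible signal $x'$ *admissible* if
$$
p_{x'}/p_{x'|V^c}\ge(m/k)^{(1+\eta/2)|V|}\quad\text{for all }V\subseteq\operatorname{supp}x'\text{ with }|V|\ge\varepsilon'k .
$$
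Output the support of any admissible signal, or $\emptyset$ if there is none.

For the true signal $x$ and such a $V$, concavity gives
$$
I=\tfrac n2\log\big(1+\|x|V\|^2/\sigma^2\big)\ge\frac{\|x|V\|^2}{\mathcal E}\cdot\tfrac n2\log(1+s)\ge(1+\eta)(|V|-2dS_a)\log(m/k).
$$
By fact 2 with $\theta=-\eta/8$, the test for $V$ fails with probability $m^{-\Omega(k)}$. So $x$ is admissible with probability $1-o(1)$.

Now suppose that $V=\operatorname{supp}x'\setminus\operatorname{supp}x$ has size $j\ge\varepsilon'k$. The columns in $V$ are independent of the rest of the frame. By fact 1, $p_{x'}/p_{x'|V^c}$ has mean one, so $x'$ is admissible with probability at most $(m/k)^{-(1+\eta/2)j}$. The number of such $x'$ is at most
$$
2^k\binom mj\cdot4^kd^{2dS_a}\le(m/k)^jm^{o(k)}.
$$
With probability $1-o(1)$, none of them is admissible. Thus $\mathbb Ee_t\le(2\varepsilon'+o(1))k$, uniformly in $t$. Let $\varepsilon'\to0$ slowly.

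*Gradual start.* Condition on the signal and put $a=\kappa\eta/100$, so that $aK\ge2$. The following estimates for one frame also hold conditionally on the past.

The scores outside $N_t$ are independent standard Gaussians, independent of $y_t$ and of the scores in $N_t$. Each exceeds $\alpha_{\rm del}$ in magnitude with probability at most $2e^{-b/32}\le m^{-a}$. The expected number of indices outside $N_t$ selected in step 2 is at most
$$
2Be^{-\eta b/6}+2KS_{\max}e^{-b/32}\le m^{-2a}S_{\max}.
$$
Since $S_{\max}\ge2k$, overflow requires more than $S_{\max}/2$ such indices. That event has probability at most $2m^{-2a}$ and is independent of the scores in $N_t$.

Consider an index $i$ of magnitude $M$, and apply (4) with an empty base. Except with probability $e^{-\Omega(n)}\le1/m$, we have $\chi\ge(1-\eta/20)\sqrt n$. Also $M^2/v_0\ge\rho/k$. The score $g_i$ then has variance $1-o(1)$, and its mean satisfies $|\mu_i|\ge(1+\eta/3)\sqrt{2D}$. Since $\sqrt\nu\le\sqrt b/2$, this gives
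$$
|\mu_i|-\alpha_{\rm del}\ge\sqrt b/4,\qquad\alpha_{\rm add}-|\mu_i|\le(1-\eta/6)\sqrt{2\nu}.
$$
By Gaussian tail bounds and $\nu\to\infty$, we have $i\in T_t$ with probability at least $e^{-(1-\eta/6)\nu}$. If $i$ lies in one of the previous $K$ sets, this probability is at least $1-m^{-a}$.

Let $t_0=\lceil e^{(1-\eta/12)\nu}\rceil$ and take $t\ge S_0/S_a\ge t_0+K$. All but $(2d+t_0+K)S_a=o(k)$ elements of $N_t$ had magnitude $M$ throughout the last $t_0+K$ frames. Such an element can be missed in only three ways.

- It is never selected in the first $t_0$ of these frames. This has probability at most $\exp(-e^{\eta\nu/12})$.
- It is selected but later fails $K$ times in a row. This has probability at most $(t_0+K)m^{-2}$.
- It remains under test but fails in one of the last $K$ frames. This has probability at most $Km^{-a}$.

So the expected number of misses is $o(k)$.

At most $KS_a$ extras were in the support during the last $K$ frames. Any other index must pass $K$ independent tests, so it is output with probability at most $m^{-2}$. Hence the expected number of extras is also $o(k)$. All these bounds are uniform in $t$. ∎
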